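# Discrete On-Line Monotone Estimation under Symmetric Noise: A Convergence Rate Independent of the Number of Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DOME algorithm of Papadaki & Powell (2003) estimates a monotone function by smoothing each noisy observation into one cell and overwriting the cells that then violate monotonicity. Its known guarantee is almost sure convergence on a fixed finite domain. We prove a finite-time bound that does not depend on the number of cells. Suppose that cells are sampled independently from a fixed distribution, observations are bounded, and the noise has the same nondegenerate symmetric law at every cell. With a harmonic stepsize tuned to the horizon $n$, the mean squared error is $O(n^{-1/2}\log^2 n)$ on every totally ordered domain, and $O(n^{-1/(d+1)}\log^2 n)$ on every $d$-dimensional grid with a product sampling distribution. Both follow from a bound for arbitrary partial orders. For the error averaged over the $n$ iterations these exponents are exact: on uniformly sampled grids with at least $n$ cells, no stepsize rule based on past observations improves them in the worst case. A randomized variant of DOME attains the same upper bounds for bounded noise without symmetry.

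---

Monotonicity is imposed in approximate dynamic programming so that an observation at one state can inform the estimates at many others. The Discrete On-line Monotone Estimation (DOME) algorithm does this in a very simple way. It moves the estimate at the sampled cell towards the observation, and copies the new value into every cell that is now out of order. Papadaki & Powell (2002) found large practical gains from this step in a batch service problem.

Papadaki & Powell (2003, Theorem 3) proved that DOME converges almost surely on $\{1,\dots,S\}$. They assume a strictly increasing target, independent observations of finite variance, sampling probabilities bounded below, and the usual stepsize conditions. Their proof shows that overwriting eventually stops, so it gives no information about what overwriting gains.

Later theory is also asymptotic. Topaloglu & Powell (2003) proved convergence of the same operation, called leveling, for the slopes of a concave function. Powell, Ruszczyński & Topaloglu (2004) and Kunnumkal & Topaloglu (2008) use Euclidean projections, and Kunnumkal & Topaloglu (2010) use max-norm projections. The closest work is that of Jiang & Powell (2015), who prove almost sure convergence of the overwriting scheme for dynamic programs on finite partially ordered state spaces, with bounded martingale difference noise. They require infinitely many visits to every state, and their evidence for faster convergence is experimental. We know of no earlier rate of convergence for DOME.

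Rates are known for other estimators. Off-line isotonic regression has squared error of order $n^{-2/3}$ in one dimension (Zhang 2002) and, up to logarithms, $n^{-1/d}$ in dimension $d\ge2$ (Han, Wang, Chatterjee & Samworth 2019). Kotłowski, Koolen & Malek (2016) obtain the corresponding one-dimensional regret bound with exponential weights. These analyses do not apply to DOME, which neither refits past data nor maintains weights over functions.

This paper determines how fast DOME learns when the cells are too numerous to visit. Assume independent sampling from a fixed distribution, observations in $[0,1]$, and a common nondegenerate symmetric noise law. For the stepsize $a/(a+k)$, Theorem 3 bounds the mean squared error at iteration $n$ by a constant times

$$\frac{a\log n}{n}+\theta\!\left(\frac{ca}{\log n}\right)\log^2 n .$$

The constants depend only on the noise law. The function $\theta$ measures how large a set with few comparable pairs can be. On a uniformly sampled $d$-dimensional grid, the best choice of $a$ gives $n^{-1/(d+1)}$ up to logarithms, however fine the grid is. Without overwriting, the worst-case error stays above a constant whenever there are at least $n$ cells. Theorem 4 shows that, on such grids and for the error averaged over the run, no stepsize rule based on past observations gives DOME a better exponent.

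Our hypotheses and those of Papadaki & Powell are not nested. We allow ties, partial orders, infinite domains and arbitrarily small sampling probabilities, but we fix the sampling distribution and restrict the noise. For a variant with randomly rounded increments we remove the symmetry restriction. It has the same upper bounds for bounded noise, and a slower rate, still independent of the number of cells, for noise of bounded variance.

Section 1 sets up the problem and section 2 states the algorithm. The upper bounds are proved in section 3 and the lower bound in section 4. Section 5 concludes.

## 1 Definitions

Let $\mathcal S$ be a measurable space, whose points we call cells. It carries a partial order $\preceq$ with measurable graph and a probability measure $P$. The target $f:\mathcal S\to[0,1]$ is measurable and monotone, meaning that $u\preceq v$ implies $f(u)\le f(v)$. Errors are measured by $\|g\|^2=\int g^2\,dP$. We write $t_+=\max(t,0)$.

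At iteration $k$ we see a cell $S^k$ and an observation $W^k$. The $\sigma$-algebra $\mathcal F_k$ contains everything that has happened by the end of that iteration. A parameter $\eta\ge0$ allows for bias in the observations, and the main case is $\eta=0$.

**Assumptions**

1. The cell $S^k$ has law $P$ and is independent of $\mathcal F_{k-1}$, and $W^k\in[0,1]$.

2. (Symmetric noise.) We have $W^k=f(S^k)+\xi^k+\delta^k$ with $|\delta^k|\le\eta$. The variable $\xi^k$ is independent of $(\mathcal F_{k-1},S^k)$ and is distributed as a fixed symmetric variable $\xi$ with $|\xi|\le1$. We fix a number $\sigma$ with $0<\sigma\le E|\xi|/3$.

3. (General noise.) We have $|E[W^k\mid\mathcal F_{k-1},S^k]-f(S^k)|\le\eta$. In this case we put $\sigma=1/3$.

Assumptions 2 and 3 are alternatives, one for each version of the algorithm.

The order enters our bounds through one function. For measurable $A\subset\mathcal S$ and $b>0$, define

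$$\Gamma(A)=(P\times P)\{(u,v)\in A\times A:u\preceq v\},\qquad \theta(b)=\sup_A\,\{P(A)-b\,\Gamma(A)\}.$$

The function $\theta$ is nonincreasing, takes values in $[0,1]$, and is unchanged if the order is reversed. Every $A$ satisfies

$$\Gamma(A)\ge\frac{P(A)-\theta(b)}{b}.\tag{1}$$

Our potential functions are smoothed versions of $(t-r)_+$. For $r>0$ and $L\ge1$, let

$$\phi_r(t)=\begin{cases}(r/L)\,e^{L(t/r-1)}&t\le r,\\ r/L+t-r&t>r,\end{cases}\qquad\text{so that}\qquad \phi_r'(t)=\min\{1,e^{L(t/r-1)}\}.$$

For measurable $x:\mathcal S\to[0,1]$, put

$$\Phi_r(x)=\int[\phi_r(x-f)+\phi_r(f-x)]\,dP,\qquad \Psi_r(x)=\int[\phi'_r(x-f)+\phi'_r(f-x)]\,dP.$$

## 2 The algorithm and a rounded variant

Let $\alpha_k\in[0,1]$ be the stepsizes. On a partial order we use the overwriting step of Jiang & Powell (2015). On $\{1,\dots,S\}$ the following is exactly the algorithm of Papadaki & Powell (2003).

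**DOME algorithm**

**Step 1** Let $x^0$ be a constant function with value in $[0,1]$, and set $k=1$.

**Step 2** Observe $(S^k,W^k)$ and form the increment $Z^k=W^k-x^{k-1}(S^k)$.

**Step 3** Let $z^k$ be $x^{k-1}(S^k)+\alpha_kZ^k$, truncated to $[0,1]$, and set

$$x^k(v)=\begin{cases}z^k&v=S^k,\\ \max\{x^{k-1}(v),z^k\}&v\succ S^k,\\ \min\{x^{k-1}(v),z^k\}&v\prec S^k,\\ x^{k-1}(v)&\text{otherwise.}\end{cases}$$

**Step 4** Increase $k$ by one and return to step 2.

*Rounded DOME* changes only step 2. Using fresh randomness, it takes $Z^k=1$ with probability $(1+W^k-x^{k-1}(S^k))/2$, and $Z^k=-1$ otherwise. Unbiased rounding of this kind is standard in stochastic gradient methods (see Alistarh et al. 2017). The truncation in step 3 is active only for this variant.

In both versions $|Z^k|\le1$, and each $x^k$ is monotone with values in $[0,1]$.

## 3 Rate of convergence of the algorithm

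Throughout this section, except in Corollary 2, we consider **either DOME under assumptions 1 and 2, or rounded DOME under assumptions 1 and 3**. Section 3.1 collects technical results, section 3.2 outlines the argument, and section 3.3 gives the proof.

### 3.1 Technical results

We use the following case of a theorem of Robbins & Siegmund (1971).

**Theorem 1** *Let $V_k$ and $Y_k$ be nonnegative adapted random variables, and let $c_k\ge0$ be summable constants. If $E[V_k\mid\mathcal F_{k-1}]\le V_{k-1}-Y_{k-1}+c_k$ for all $k\ge k_0$, then almost surely $V_k$ converges and $\sum_kY_k<\infty$.*

The first lemma bounds $\theta$ in the cases of interest.

**Lemma 3.1**

*(a) If $\mathcal S$ is a union of $w$ measurable chains, then $\theta(b)\le w/(2b)$ for every $P$.*

*(b) If $P$ is a product measure on $\mathcal S\subset\mathbb R^d$, ordered coordinatewise, then $\theta(b)\le d\,2^db^{-1/d}$.*

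*(c) If $\mathcal S$ is finite and each cell has probability at least $p>0$, then $\theta(b)=0$ for $b\ge1/p$.*

**Proof:** (a) Take the chains to be disjoint. If $A$ has mass $s_i$ in chain $i$, then $\Gamma(A)\ge\sum_i s_i^2/2$. Each term $s_i-bs_i^2/2$ is at most $1/(2b)$.

(b) The coordinate quantile functions give an order-preserving map that carries the uniform measure on $(0,1)^d$ to $P$. Taking the preimage of $A$ preserves its mass and does not increase $\Gamma(A)$. We may therefore take $P$ uniform on the cube, and we may assume $b\ge1$.

Divide the cube into subcubes of side $1/q$, where $q=\lceil b^{1/d}\rceil\le2b^{1/d}$. Group them into diagonals in the direction $(1,\dots,1)$. There are at most $dq^{d-1}$ diagonals, and points in different subcubes of one diagonal are comparable. Each subcube has mass at most $1/b$, so a diagonal in which $A$ has mass $s$ contributes at least $(s^2-s/b)/2$ to $\Gamma(A)$. Its contribution to $P(A)-b\Gamma(A)$ is at most $3s/2-bs^2/2\le9/(8b)$. Summing over diagonals gives the bound.

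(c) The pairs $(u,u)$ alone give $\Gamma(A)\ge pP(A)$. *Q.E.D.*

The next lemma is the only place in the main argument where the noise assumptions are used. Fix $k$, condition on $\mathcal F_{k-1}$, and write $x=x^{k-1}$, $g=x-f$ and $Z=Z^k$. Let $E_u$ denote expectation given also that $S^k=u$. Statements about cells are understood to hold $P$-almost everywhere.

**Lemma 3.2** *There is a nonincreasing function $G\ge0$ with $G(\sigma)\ge\sigma$ such that, whenever $g(u)\ge2\eta$ and $s\ge0$,*

$$E_u(Z-s)_+\le\left(1-\frac{g(u)}2\right)G(s),\qquad E_u(-Z-s)_+\ge G(s).$$

*The same holds with $(g,Z)$ replaced by $(-g,-Z)$.*

**Proof:** For DOME take $G(s)=E(\xi-s)_+$. Symmetry gives $G(\sigma)\ge E|\xi|/2-\sigma/2\ge\sigma$. We have

$$Z=\xi^k+\delta^k-g(u)\le\xi^k-g(u)/2.$$

The first inequality follows because $(y-t)_+\le(1-t)y_+$ for $y\le1$ and $0\le t\le1$. The second follows from $-Z\ge-\xi^k$ and symmetry.

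For rounded DOME take $G(s)=(1-s)_+/2$, so that $G(1/3)=1/3$. Since $E_uZ\le-g(u)/2$, the value $1$ has probability at most $(1-g(u)/2)/2$ and the value $-1$ has probability at least $1/2$. This gives both inequalities.

Both arguments apply equally with the signs reversed. *Q.E.D.*

**Lemma 3.3** *The function $\phi_r$ is convex, increasing and at least $(t-r)_+$, and it does not increase when $L$ increases. Moreover:*

*(a) $\phi_r'(t+y)\le e^{Ly/r}\phi_r'(t)$ for $y\ge0$.*

*(b) If $r\le1$ and $t\le1$, then $\phi_r(t)\le\phi_r'(t)\le1$ and $\phi_2(t)\le2e^{-L/2}$.*

*(c) $\phi_r(t)-\phi_{2r}(t)\le r\phi_r'(t)$.*

**Proof:** Everything except (c) can be read from the formulas. Convexity gives $\phi_r(t)-\phi_r(t-r)\le r\phi_r'(t)$. Also

$$\phi_r'(t-r)=\min\{1,e^{L(t-2r)/r}\}\le\phi_{2r}'(t),$$

and integrating from $-\infty$ gives $\phi_r(t-r)\le\phi_{2r}(t)$. *Q.E.D.*

### 3.2 Sketch of the proof

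**Step 1** For $u\preceq v$, a sample at $u$ can raise the estimate at $v$, and a sample at $v$ can lower the estimate at $u$. These two events carry the same weight $P(du)P(dv)$ in the expected change of the potential. Proposition 1 shows that their combined effect is favorable, up to an exponentially small term, when the threshold $r$ is at least $8\sqrt{L\alpha_k}$. This pairing is analogous to the symmetrization used for particle systems (Kipnis & Landim 1999).

**Step 2** Every comparable pair with large errors of the same sign and nearly equal estimates therefore reduces the potential. Proposition 2 counts these pairs using (1). Almost sure convergence follows in Theorem 2.

**Step 3** We divide the run into phases, in each of which the stepsize falls by a factor of four. Each phase controls the potential at half the previous threshold. Adding the bounds over the thresholds gives Theorem 3.

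### 3.3 Proof of the rate

We keep the notation of Lemma 3.2 and write $\alpha=\alpha_k$ and $\phi=\phi_r$. For $u\preceq v$ let $s=(x(v)-x(u))/\alpha\ge0$, and define

$$T(u,v)=E_u\big[\phi\big(g(v)+\alpha(Z-s)_+\big)-\phi(g(v))\big]+E_v\big[\phi\big(g(u)-\alpha(-Z-s)_+\big)-\phi(g(u))\big].$$

The next two propositions assume

$$8\eta\le r\le1,\qquad L\ge1,\qquad 0<\alpha\le\frac{r^2}{64L}.\tag{2}$$

**Proposition 1** *Under (2), for $u\preceq v$,*

$$T(u,v)\le-\frac{\alpha r\sigma}{16}\,\phi'(g(v))\,1_{\{s\le\sigma\}}+3\alpha e^{-L/2}.$$

**Proof:** Note that $L\alpha/r\le r/64$. There are three cases.

Case (a): $s\ge1$. Then $T(u,v)=0$ because $|Z|\le1$, and the indicator vanishes because $\sigma\le1/3$.

Case (b): $s<1$ and $g(v)<r/2$. The second term of $T$ is nonpositive, and the first is at most $\alpha\phi'(r/2+\alpha)\le2\alpha e^{-L/2}$. The negative term in the claimed bound has absolute value at most $\alpha e^{-L/2}$, so the bound holds.

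Case (c): $s<1$ and $g(v)\ge r/2$. Since $f(u)\le f(v)$,

$$g(u)\ge g(v)-\alpha\ge r/4\ge2\eta .$$

Hence Lemma 3.2 applies at both cells. Using convexity, and then Lemmas 3.2 and 3.3(a),

$$\begin{aligned}T(u,v)&\le\alpha\phi'(g(v)+\alpha)\,E_u(Z-s)_+-\alpha\phi'(g(v)-2\alpha)\,E_v(-Z-s)_+\\&\le\alpha\phi'(g(v))\,G(s)\left[e^{r/64}(1-r/8)-e^{-r/32}\right].\end{aligned}$$

The bracket is at most $(1+r/32)(1-r/8)-(1-r/32)\le-r/16$. Finally, $G(s)\ge\sigma1_{\{s\le\sigma\}}$. *Q.E.D.*

**Proposition 2** *Under (2), for every $b>0$,*

$$E[\Phi_r(x^k)\mid\mathcal F_{k-1}]\le\Phi_r(x^{k-1})-\frac{\alpha r\sigma}{16b}\left(\Psi_r(x^{k-1})-\frac{4\theta(b)}{\alpha\sigma}\right)_++6e^{-L/2}.$$

**Proof:** Let $\tilde x$ be the result of step 3 without truncation. Then $x^k$ is $\tilde x$ truncated to $[0,1]$, so $|x^k-f|\le|\tilde x-f|$. Since $\phi(t)+\phi(-t)$ is even and convex, it suffices to bound the potential of $\tilde x$.

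With $S=S^k$ we have

$$\tilde x(v)-x(v)=1_{\{S\preceq v\}}\big(\alpha Z-x(v)+x(S)\big)_+-1_{\{v\preceq S\}}\big(-\alpha Z-x(S)+x(v)\big)_+ .$$

At most one of the two terms is nonzero, even when $v=S$. The change in $\phi(x(v)-f(v))$ is therefore the sum of the changes caused by each term separately. Integrate over $v$ and $S$, both of which have law $P$, and exchange their names in the second term. This gives

$$E\left[\int\phi(\tilde x-f)\,dP\,\Big|\,\mathcal F_{k-1}\right]-\int\phi(g)\,dP=\iint_{u\preceq v}T(u,v)\,P(du)P(dv).$$

By Proposition 1, the right side is at most $-\alpha r\sigma I/16+3e^{-L/2}$, where

$$I=\iint_{u\preceq v}\phi'(g(v))\,1_{\{x(v)-x(u)\le\alpha\sigma\}}\,P(du)P(dv)\ge0 .$$

Partition $\mathcal S$ according to the value of $x$ into at most $2/(\alpha\sigma)$ sets $C_i$, on each of which $x$ varies by at most $\alpha\sigma$. Let $A_t=\{v:\phi'(g(v))>t\}$. Since $0\le\phi'\le1$, inequality (1) gives

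$$I\ge\int_0^1\sum_i\Gamma(A_t\cap C_i)\,dt\ge\frac1b\left(\int\phi'(g)\,dP-\frac{2\theta(b)}{\alpha\sigma}\right).$$

As $I\ge0$, we may replace the last expression by its positive part.

Reversing the order and the signs of $x$, $f$ and $Z$ gives the same estimate for $\int\phi(f-\tilde x)\,dP$, with $-g$ in place of $g$. Add the two estimates and use $y_++y'_+\ge(y+y')_+$. *Q.E.D.*

A first consequence is almost sure convergence, which needs neither a finite domain nor square-summable stepsizes.

**Theorem 2** *Let $\eta=0$, and let the stepsizes be positive and deterministic with $\alpha_k\log k\to0$. Suppose there are numbers $b_k>0$ with $\theta(b_k)/\alpha_k\to0$ and $\sum_k\alpha_k/b_k=\infty$. Then $\|x^k-f\|\to0$ almost surely.*

**Proof:** Fix $r\in(0,1]$. Put $L_k=4\log(k+1)$, and let $V_k$ be $\Phi_r(x^k)$ computed with $L=L_{k+1}$. For large $k$, condition (2) holds with $L=L_k$. By Lemma 3.3, $\Phi_r$ is nonincreasing in $L$ and $\Psi_r\ge\Phi_r$. Proposition 2 therefore gives

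$$E[V_k\mid\mathcal F_{k-1}]\le V_{k-1}-\frac{r\sigma\alpha_k}{16b_k}\left(V_{k-1}-\frac{4\theta(b_k)}{\sigma\alpha_k}\right)_++\frac6{(k+1)^2}.$$

By Theorem 1, $V_k$ converges almost surely and the subtracted terms are summable. The hypotheses on $b_k$ force the limit to be zero. Since $\|x^k-f\|^2\le\int|x^k-f|\,dP\le r+V_k$, the result follows by letting $r\to0$ along a sequence. *Q.E.D.*

On a finite domain with positive sampling probabilities, Lemma 3.1(c) lets us take $b_k$ constant. Every cell then converges as soon as $\sum_k\alpha_k=\infty$ and $\alpha_k\log k\to0$.

Our main result concerns the generalized harmonic stepsize, a common rule in approximate dynamic programming (George & Powell 2006).

**Theorem 3** *Consider DOME under assumptions 1 and 2, or rounded DOME under assumptions 1 and 3. Let $\alpha_k=a/(a+k)$ with $a\ge1$. For $n\ge2$ and $L=4\log n$,*

$$E\|x^n-f\|^2\le2^{15}\left[\eta^2+\frac{La}{n}+\frac{L^2}{\sigma}\,\theta\!\left(\frac{\sigma a}{16L}\right)\right].\tag{3}$$

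*The average $n^{-1}\sum_{k=1}^nE\|x^k-f\|^2$ satisfies the same bound with $L^2a/n$ in place of $La/n$.*

**Proof:** Put $b=\sigma a/(16L)$ and $\theta=\theta(b)$. Note that $e^{-L/2}=n^{-2}$.

*The phases.* Let $r_j=2^{-j}$ for $j\ge-1$, and let $\beta_j=r_j^2/(64L)$. For $j\ge0$, phase $j$ consists of the iterations with $\beta_j/4<\alpha_k\le\beta_j$, that is,

$$a/\beta_j\le a+k<4a/\beta_j.$$

There are at least $2a/\beta_j$ such integers $k$, all of them positive. Hence the stepsizes in each phase sum to at least $a/2$. Let $n_j$ be the last iteration of phase $j$.

Let $J$ be the largest $j\ge0$ with $n_j\le n$ and $r_j\ge8\eta$, and let $J=-1$ if there is none. Then either $r_{J+1}<8\eta$, or $n_{J+1}>n$ and so $\alpha_n>\beta_{J+2}$. In both cases

$$r_J^2\le256\eta^2+1024La/n.\tag{4}$$

If $J\ge0$, then $1/(n+1)\le\alpha_n\le\beta_J\le4^{-J}$. It follows that $J+1\le L$.

*The recursion.* Let $F_k^j=E\Phi_{r_j}(x^k)$. Define $M_j=\max_{n_j\le k\le n}F_k^j$ for $-1\le j\le J$, where $n_{-1}=0$. Lemma 3.3(b) gives $M_{-1}\le4/n^2\le2/n$, and $F_k^j\le2$ for $j\ge0$.

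Fix $0\le j\le J$. Condition (2) holds with $r=r_j$ from the start of phase $j$ onwards. For $k$ in phase $j$ we have

$$F_{k-1}^{j-1}\le M_{j-1},\qquad\frac{4r_j\theta}{\alpha_k\sigma}\le\frac{1024L\theta}{\sigma r_j}.$$

Set

$$y_j=M_{j-1}+\frac{1024L\theta}{\sigma r_j},\qquad\kappa_k=\frac{\alpha_k\sigma}{16b}=\frac{\alpha_kL}{a}\le1.$$

Lemma 3.3(c) gives $r_j\Psi_{r_j}\ge\Phi_{r_j}-\Phi_{r_{j-1}}$. Taking expectations in Proposition 2, we obtain throughout phase $j$

$$F_k^j-y_j\le(1-\kappa_k)(F_{k-1}^j-y_j)+6/n^2.$$

The $\kappa_k$ in the phase sum to at least $L/2$, so the product of the factors $1-\kappa_k$ is at most $n^{-2}$. After the phase, Proposition 2 still gives $F_k^j\le F_{k-1}^j+6/n^2$. There are at most $n$ iterations in all, so

$$M_j\le y_j+\frac2{n^2}+\frac6n\le M_{j-1}+\frac{1024L\theta}{\sigma r_j}+\frac7n.$$

Summing over $j$ yields

$$M_j\le\frac{2048L\theta}{\sigma r_j}+\frac{9(j+1)}n,\qquad0\le j\le J.\tag{5}$$

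*The squared error.* For $|t|\le1$,

$$t^2\le4r_J^2+16\sum_{j=0}^Jr_j(|t|-r_j)_+ .$$

Indeed, if $|t|>2r_J$, then $2r_j<|t|\le4r_j$ for some $j$ in the sum, and that term alone is at least $16r_j^2\ge t^2$. Apply this with $t=x^n(u)-f(u)$, integrate, and use (4) and (5):

$$E\|x^n-f\|^2\le4r_J^2+16\sum_{j=0}^Jr_jM_j\le1024\eta^2+\frac{4096La}n+\frac{2^{15}L^2\theta}{\sigma}+\frac{576}n.$$

This proves (3).

For the average, apply (3) at each $2\le k\le n$. Since $\theta$ is nonincreasing, we may replace $4\log k$ by $L$. Then use $\sum_{k=2}^n1/k\le L/4$, and bound the error at $k=1$ by one. *Q.E.D.*

Substituting Lemma 3.1 into (3) gives explicit rates. Below, $C$ is an absolute constant and $C_d$ depends only on $d$.

**Corollary 1** *In Theorem 3 let $\eta=0$.*

*(a) If $\mathcal S$ is a union of $w$ measurable chains, $P$ is arbitrary, and $a=L\sqrt{wn}/\sigma$, then*

$$E\|x^n-f\|^2\le C\,\frac{L^2}{\sigma}\sqrt{\frac wn}.$$

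*(b) If $P$ is a product measure on $\mathcal S\subset\mathbb R^d$, ordered coordinatewise, and $a=Ln^{d/(d+1)}/\sigma$, then*

$$E\|x^n-f\|^2\le C_d\,\frac{L^2}{\sigma}\,n^{-1/(d+1)}.$$

*(c) If $\mathcal S$ is finite, each cell has probability at least $p>0$, and $a=16L/(\sigma p)$, then*

$$E\|x^n-f\|^2\le C\,\frac{L^2}{\sigma}\,\frac1{pn}.$$

*In each case the average error over the first $n$ iterations satisfies the same bound with $L^3$ in place of $L^2$.*

For uniform sampling on $\{1,\dots,S\}$, the better of the two choices of $a$ in (a) and (c) gives error at most $\min\{S/n,\,n^{-1/2}\}$, up to a factor $O(\sigma^{-1}\log^2n)$.

Unbounded observations can be handled by truncation.

**Corollary 2** *Keep the sampling condition in assumption 1 and the range $[0,1]$ of $f$, but allow $W^k$ to be unbounded.*

*(a) Let $W^k=f(S^k)+\xi^k$, where $\xi^k$ is independent of $(\mathcal F_{k-1},S^k)$ and is $N(0,\tau^2)$ with $\tau>0$. For a suitable $a$, DOME without truncation in step 3 satisfies the three displayed bounds of Corollary 1 with $L^5$ in place of $L^2/\sigma$, and with constants depending also on $\tau$.*

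*(b) Given $(\mathcal F_{k-1},S^k)$, let $W^k$ have mean $f(S^k)$ and variance at most $\tau^2$. Let $\varepsilon\le1$ be an applicable displayed bound of Corollary 1 with $\sigma=1/3$. Then rounded DOME, run on suitably truncated and rescaled observations, has mean squared error at most $C(1+\tau^4)\sqrt\varepsilon$. On a chain this is $O(n^{-1/4}\log n)$.*

**Proof:** In both parts we map $[-B,1+B]$ affinely onto $[0,1]$. Returning to the original units multiplies squared errors by $K^2$, where $K=1+2B$.

(a) Take $B=\log n$ and replace $\xi^k$ by $\xi^k1_{\{|\xi^k|\le B\}}$. The smoothing and overwriting steps commute with the affine map. The rescaled problem satisfies assumptions 1 and 2 with $\eta=0$ and $\sigma$ of order $1/K$, and Corollary 1 gives the stated bound for it. The original run differs from the modified run only if some $|\xi^k|$ exceeds $B$. Its error is always at most $1+\max_{k\le n}|\xi^k|$, so this event contributes at most $nE[(1+|\xi^1|)^2;\,|\xi^1|>B]=O(1/n)$.

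(b) Take $B=\varepsilon^{-1/4}$ and truncate $W^k$ to $[-B,1+B]$. This changes $W^k$ by at most

$$(|W^k-f(S^k)|-B)_+\le\frac{(W^k-f(S^k))^2}{4B}.$$

After rescaling, assumption 3 therefore holds with $\eta=\tau^2/(4BK)$. By Theorem 3, the error in the original units is at most $K^2(2^{15}\eta^2+\varepsilon)\le(2^{11}\tau^4+9)\sqrt\varepsilon$. *Q.E.D.*

## 4 Sharpness of the rate

This section concerns DOME itself on the grid $\mathcal S=\{1,\dots,m\}^d$, with the coordinatewise order and with $P$ uniform in assumption 1. We take $f$ with values in $[1/8,7/8]$ and $W^k=f(S^k)+\xi^k$. The noise $\xi^k$ is independent of $(\mathcal F_{k-1},S^k)$ and is distributed as a fixed variable $\xi$ with $E\xi=0$ and $|\xi|\le1/8$. Symmetry is not required.

A *stepsize rule* chooses $\alpha_k\in[0,1]$ from the history before iteration $k$. It may depend on $n$ and $m$, but not on the current cell $S^k$. We write $|u|=u_1+\dots+u_d$.

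Large stepsizes create error where $f$ is flat, while small ones cannot resolve a jump of $f$. The next two lemmas supply the estimates for these two effects.

**Lemma 4.1** *If $f$ is monotone and takes at most two values, then*

$$E\|x^k-f\|^2\ge\tfrac12\,120^{-d}\,E\xi^2\;E\alpha_k^2.$$

**Proof:** Condition on $\mathcal F_{k-1}$ and $S^k=u$, and put

$$Y=z^k-f(u)=(1-\alpha_k)(x^{k-1}(u)-f(u))+\alpha_k\xi^k.$$

The conditional mean of $Y^2$ is at least $\alpha_k^2E\xi^2$.

Let $q^+(u)$ and $q^-(u)$ be the masses of the sets $\{v\succeq u:f(v)=f(u)\}$ and $\{v\preceq u:f(v)=f(u)\}$. We have $x^k-f\ge Y$ on the first set and $x^k-f\le Y$ on the second. Whatever the sign of $Y$, it follows that $\|x^k-f\|^2\ge q^+(u)q^-(u)Y^2$.

Now $\int q^+q^-\,dP$ is the probability that three independent cells are in nondecreasing order and have the same value of $f$. Five independent cells are in nondecreasing order with probability at least $120^{-d}$. On that event $f$ is constant on the first three or on the last three. Hence $2\int q^+q^-\,dP\ge120^{-d}$. *Q.E.D.*

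The second lemma is a discrete form of the classical first-moment bound for longest chains (Hammersley 1972, Bollobás & Winkler 1988).

**Lemma 4.2** *Let $U=\{v:|v|\ge\ell\}$, and let $u\in U$ satisfy $|u|\le\ell+hm$. Given $N$ independent uniform cells, let $\lambda$ be the greatest length of a subsequence $v_1\preceq\dots\preceq v_t\preceq u$ lying in $U$. Then*

$$E\lambda\le(2e)^{d+1}\mu,\qquad\text{where }\ \mu=(Nh^d)^{1/(d+1)}+Nm^{-d}.$$

**Proof:** Such a chain is determined by the differences $v_2-v_1,\dots,u-v_t$. Their $dt$ coordinates are nonnegative integers with sum at most $H=\lfloor hm\rfloor$. With $c=2^{d-1}e^{d+1}$, we get

$$\Pr(\lambda\ge t)\le\binom Nt\binom{H+dt}{dt}m^{-dt}\le\left[\frac{e^{d+1}N}t\left(\frac ht+\frac1m\right)^d\right]^t\le\left[c\left(\frac{Nh^d}{t^{d+1}}+\frac N{m^dt}\right)\right]^t.$$

For an integer $t>2c\mu$, this is at most $(c\mu/t)^t\le c\mu\,2^{1-t}$. There are at most $2c\mu$ other positive integers $t$. Summing over $t\ge1$ gives $E\lambda\le4c\mu$. *Q.E.D.*

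**Theorem 4** *For each $d\ge1$ there are constants $c_d>0$ and $n_d$ with the following property. In the setting of this section, let $m^d\ge n\ge n_d$. For every stepsize rule and every constant initial estimate, there is a monotone $f$ with values in $\{1/8,7/8\}$ such that*

$$\frac1n\sum_{k=1}^nE\|x^k-f\|^2\ge c_d\,E\xi^2\,\rho,\qquad\text{where }\ \rho=\begin{cases}n^{-1/2}/\log n&d=1,\\ n^{-1/(d+1)}&d\ge2.\end{cases}$$

**Proof:** By reflecting the grid and the interval $[0,1]$ if necessary, we may assume $x^0\le1/2$. Put $Q=n\rho$ and $h=\gamma\rho$, where $\gamma\in(0,1)$ will depend only on $d$.

Split the possible values of $|u|$ into runs of $\lfloor hm\rfloor+1$ consecutive integers. At most $(d+1)/h$ runs are needed. Hence, for some $\ell$, the layer

$$A=\{u:\ell\le|u|\le\ell+hm\}$$

has $P(A)\ge h/(d+1)$. Let $f=7/8$ on $U=\{v:|v|\ge\ell\}$, and $f=1/8$ elsewhere. For this target, let $\mathcal E$ be the event $\sum_{k\le n}\alpha_k^2\le Q$.

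If $\Pr(\mathcal E)<1/2$, then $\sum_{k\le n}E\alpha_k^2\ge n\rho/2$, and Lemma 4.1 proves the theorem. Assume from now on that $\Pr(\mathcal E)\ge1/2$.

*A pathwise bound.* Let $\Lambda_k(v)$ be the largest value of $\alpha_{k_1}+\dots+\alpha_{k_t}$ over indices $k_1<\dots<k_t\le k$ such that

$$S^{k_1}\preceq\dots\preceq S^{k_t}\preceq v$$

and all these cells lie in $U$. The empty sum is allowed, so $\Lambda_k=0$ outside $U$. We claim that

$$x^k(v)\le\tfrac12+\Lambda_k(v).\tag{6}$$

This holds for $k=0$. At iteration $k$, the estimate at $v$ can increase only if $S^k\preceq v$, and it then becomes $z^k$. If $S^k\notin U$, then $z^k$ is a convex combination of $x^{k-1}(S^k)\le1/2$ and $W^k\le1/4$. If $S^k\in U$, then

$$z^k\le\tfrac12+\Lambda_{k-1}(S^k)+\alpha_k\le\tfrac12+\Lambda_k(v).$$

This proves (6) by induction.

*The weight of a chain.* We decompose the stepsizes into levels, as is done for weights in last-passage percolation (Martin 2004). Fix $u\in A$. Continue drawing independent cells after iteration $n$, with $\alpha_k=1$ for $k>n$. For $0<s<1$, let

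$$N_s=\lfloor\min\{n,Q/s^2\}\rfloor,$$

and select the cells drawn at the first $N_s$ iterations with $\alpha_k>s$. Each selection is made before its cell is drawn, so the selected cells are independent and uniform. Let $\lambda_s$ be the chain length of Lemma 4.2 for these cells.

On $\mathcal E$, every iteration $k\le n$ with $\alpha_k>s$ is selected. Writing $\alpha_k=\int_0^11_{\{\alpha_k>s\}}\,ds$, we obtain

$$\Lambda_n(u)\le\Lambda^*:=\int_0^1\lambda_s\,ds\qquad\text{on }\mathcal E.$$

For $n\ge3$, direct integration gives

$$\int_0^1N_s\,ds\le2n\sqrt\rho,\qquad\int_0^1N_s^{1/(d+1)}\,ds\le\begin{cases}2\sqrt Q\,\log n&d=1,\\ 3Q^{1/(d+1)}&d\ge2.\end{cases}$$

By the definitions of $h$, $Q$ and $\rho$, the second integral multiplied by $h^{d/(d+1)}$ is at most $3\sqrt\gamma$. Since $m^d\ge n$, Lemma 4.2 gives

$$E\Lambda^*\le(2e)^{d+1}\left(3\sqrt\gamma+2\sqrt\rho\right).$$

Choose $\gamma$ small enough and $n_d$ large enough that this is at most $1/32$. Markov's inequality then gives $\Pr(\Lambda^*>1/8)\le1/4$, so $\Lambda_n(u)\le1/8$ with probability at least $1/4$.

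On that event, (6) gives $f(u)-x^k(u)\ge1/4$ for all $k\le n$. Integrating over $u\in A$,

$$E\|x^k-f\|^2\ge\frac{P(A)}{64}\ge\frac{\gamma\rho}{64(d+1)}\qquad\text{for all }k\le n.$$

Since $E\xi^2\le1$, the theorem follows. *Q.E.D.*

Take any fixed nondegenerate symmetric noise with $|\xi|\le1/8$, and targets with values in $[1/8,7/8]$. Corollary 1(b) and Theorem 4 together show that, on uniformly sampled grids with at least $n$ cells, the worst-case average error of DOME under its best stepsize rule is $n^{-1/(d+1)}$ up to logarithmic factors.

On the same grids, a given cell is still unvisited after $n$ iterations with probability at least $(1-1/n)^n\ge1/4$. Without overwriting, such a cell keeps its initial value. One of the constant targets $1/8$ and $7/8$ then gives mean squared error at least $9/256$ throughout the run.

## 5 Conclusions

Under independent sampling from a fixed distribution and a common bounded nondegenerate symmetric noise law, overwriting removes the number of cells from the error bound of DOME. The order enters only through $\theta$. For the average error on fine uniform grids, the resulting exponent $1/(d+1)$ is the best that DOME can achieve with stepsizes based on past observations. It is smaller than the exponent of off-line isotonic regression, so the simplicity of the update has a statistical cost.

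Our lower bound concerns the average error. We have not shown that it holds for the final iterate alone, or for stepsizes that depend on the current cell. Our upper bound uses the fixed sampling distribution in the pairing of Proposition 2, and we have not extended it to states generated by a changing policy.
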